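# Robust facility location and the smoothness of the error norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $p$ facilities be chosen from a finite set of sites to serve points whose demands are only estimated. Following Carrizosa and Nickel, the *robustness* of a choice is the smallest estimation error, in a given norm, that pushes the transportation cost over a budget. We ask for which norms robustness can be maximized, to a prescribed number of bits, in polynomial time. We study a class of Orlicz norms containing all $l_q$ norms with $1<q<\infty$. Such a norm has *order* $\sigma$ if the second derivative of its defining function, in logarithmic coordinates, has modulus of continuity $O(\log^{-\sigma}(1/h))$. Every norm of order $\sigma$ has arbitrarily small random perturbations of the same order, given by an evaluation oracle, for which almost surely *all* instances of length $L$ on trees are solved in time $L^{\sigma+O(1)}$. Conversely, under the Exponential Time Hypothesis and for large $\sigma$, every norm of order $\sigma$ that can be evaluated fast enough requires time $L^{\Omega(\sigma)}$, already on a line. Under the randomized hypothesis, the best exponent for the perturbed Euclidean norm is almost surely $\Theta(\sigma)$. The Euclidean norm itself has complexity $L^{\Theta(\log L)}$ on a line.

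**Key words:** Location, Robustness, Trees, Orlicz norms, Computational complexity

## 1 Introduction

A planner has to open a set $X$ of at most $p$ facilities, at sites taken from a set $S$, to serve a finite set $A$ of demand points. If $a\in A$ has demand $\omega_a$ and lies at distance $d_a(X)$ from its nearest facility, the transportation cost is

$$TC(\omega,X)=\sum_{a\in A}\omega_a d_a(X).$$

For known demands this is the $p$-median problem, which is polynomially solvable on trees [18].

Carrizosa and Nickel [8] considered a planner who has only an estimate $\hat\omega$ and a budget $B$. Given a norm on demand vectors, they defined the robustness

$$\rho(X)=\inf\{\|\omega-\hat\omega\| : TC(\omega,X)>B,\ \omega\ge 0\}$$

and sought its maximum $\rho^*$. For one facility in the Manhattan plane they obtained efficient finite algorithms when the norm is polyhedral. For other norms they used Dinkelbach's iteration, and they proposed networks as a further setting. Since the modeller chooses the norm, a basic question is which norms keep the robust problem tractable when the nominal one is.

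Earlier work on this question, for location and for related combinatorial problems, falls into four groups.

1. Simple polyhedral uncertainty sets, among them the $l_1$ and $l_\infty$ balls, reduce to polynomially many nominal problems; see [5]. With an arbitrary list of demand scenarios, on the other hand, location is hard to approximate even on a line [6].
2. The Euclidean norm leads to a one-parameter family of nominal problems; see [12]. For path problems this gives quasi-polynomial algorithms [17]. The family can have superpolynomially many breakpoints [9], [14], [10], which limits this method but not other algorithms.
3. Approximation schemes are known for Euclidean errors [16] and, in time exponential in $p$, for monotone norm objectives [1]. Their running times are not polynomial in the number of correct bits.
4. Polynomial smoothed bounds hold when the *instance* is randomly perturbed [17], [2].

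One might guess that polyhedrality is needed for a polynomial worst-case bound. We show that, for norms given by an evaluation oracle, it is not. There are smooth, strictly convex norms, arbitrarily close to the Euclidean norm, for which every instance with finitely many sites reduces to polynomially many nominal problems. The norm is drawn at random once. The instance is not perturbed, and it may be chosen with full knowledge of the norm.

We also show that smoothness itself forces the running time up. Under standard complexity hypotheses, the best exponent for these norms is proportional to their order of smoothness, and no $l_q$ norm with rational $1<q<\infty$ admits a polynomial algorithm, even on a line. Informally, a very smooth function resembles a parabola at small scales, and a short instance can imitate a parabola at very many points. An instance with $L$ bits cannot imitate more than polynomially many random bumps.

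Section 2 sets up the model and states the results. Section 3 gives the algorithm and Section 4 the lower bounds. Conclusions and an appendix follow.

## 2 The model

An instance consists of:

- a finite rational metric space, or a tree with positive rational edge lengths, containing $A$ and $S$ as nodes;
- positive rational $\hat\omega$ and $B$;
- a number $p<n:=|A|$;
- a precision $b$, written in unary.

Its encoding length is $L$. To *solve* it is to find a nonempty $X\subseteq S$ with $|X|\le p$ and $\rho(X)\ge\rho^*-2^{-b}$. We write $TC(X)=TC(\hat\omega,X)$ and $d(X)=(d_a(X))_{a\in A}$. Since $p<n$, we have $d(X)\ne0$.

A *nominal problem* asks to minimize $\sum_a f_a(d_a(X))$ for nondecreasing functions $f_a$ given by rational tables. On a tree it can be solved in polynomial time [18].

### 2.1 Reformulations

The next formula is Proposition 2.2 of [8]. Its proof uses only that $TC$ is linear in $\omega$ with a nonzero, nonnegative coefficient vector, so it applies to any $p$.

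**Proposition 2.1.** *For an absolute norm with dual norm $\|\cdot\|^\circ$,*

$$\rho(X)=\max\left\{0,\ \frac{B-TC(X)}{\|d(X)\|^\circ}\right\}.$$

Thus, for $r>0$, one has $\rho(X)\ge r$ if and only if

$$F_r(X):=TC(X)+r\|d(X)\|^\circ\le B. \tag{2.1}$$

We now describe the norms. A *profile* is a function $\psi\in C^2(\mathbb R)$ such that

$$\psi',\psi''\text{ are bounded},\qquad \inf\psi'>1,\qquad \inf(\psi''+\psi'^2-\psi')>0. \tag{A}$$

Put $\Psi(u)=\exp\psi(\ln u)$ for $u>0$ and $\Psi(0)=0$. With the derivatives of $\psi$ taken at $\ln u$,

$$Q(u):=u\Psi'(u)-\Psi(u)=(\psi'-1)\Psi(u),\qquad u^2\Psi''(u)=(\psi''+\psi'^2-\psi')\Psi(u). \tag{2.2}$$

So $\Psi$ is increasing and strictly convex, and $Q$ increases from $0$ to $\infty$. Let $\Psi^*$ be the convex conjugate of $\Psi$. The *norm of $\psi$* is the Orlicz norm with unit ball $\{u:\sum_a\Psi^*(|u_a|)\le1\}$. It is absolute, smooth and strictly convex. By Lagrangian duality, for $0\ne d\ge0$,

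$$\|d\|^\circ=\min_{\lambda>0}\ \lambda\Big(1+\sum_a\Psi(d_a/\lambda)\Big), \tag{2.3}$$

and the minimizer is characterized by $\sum_aQ(d_a/\lambda)=1$. Affine profiles give the multiples of the $l_q$ norms, $1<q<\infty$. The Euclidean norm has $\Psi(u)=u^2/4$.

Let

$$\mu(h)=\sup\{|\psi''(s)-\psi''(s')|:|s-s'|\le h\}.$$

For an integer $\sigma\ge1$, the profile has *order* $\sigma$ if $\mu(2^{-j})=O(j^{-\sigma})$. If $\psi''$ is Hölder continuous, then $\psi$ has every order.

To *evaluate* $\Psi$ is to approximate $\Psi(u)$, for rational $u$, to a number of binary places given in unary. An *oracle algorithm* may request such values, at a cost equal to the length of the request.

### 2.2 The main results

Let $\psi_0$ be a profile of order $\sigma$. Put $\chi(s)=(1-s^2)^4$ for $|s|\le1$ and $\chi(s)=0$ otherwise. For $j\ge1$ and $i\in\mathbb Z$ put $w_{ji}=j+2^{-j}|i|$. Take independent exponential variables $Z_{ji}$ of mean one, and condition on the event

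$$\mathcal B=\{Z_{ji}\le w_{ji}\text{ for all }j,i\}.$$

This event has positive probability, because $\sum_{j,i} e^{-w_{ji}}=O(\sum_j(2/e)^j)$ is finite. For a small rational $\varepsilon\in(0,1)$ define

$$\psi(s)=\psi_0(s)-\varepsilon\sum_{j\ge1}\sum_{i\in\mathbb Z}Z_{ji}\,4^{-j}\,w_{ji}^{-\sigma-2}\,\chi(2^js-i). \tag{2.4}$$

**Theorem 2.2.** *For sufficiently small $\varepsilon$, the function (2.4) is a profile of order $\sigma$, and its norm is within a factor $1+O(\varepsilon)$ of the norm of $\psi_0$ in every dimension. With probability one, a deterministic oracle algorithm solves every instance for this norm with $O(L^{\sigma+15})$ nominal problems. On trees it runs in time $O(L^{\sigma+C})$, where $C$ is an absolute constant.*

The factors hidden in these two complexity bounds may depend on the norm drawn, but not on the instance.

We use the Exponential Time Hypothesis (ETH) in the following form [13]: for some $c_3>0$, 3-colourability of graphs with $m$ vertices cannot be decided in time $O(2^{c_3m})$. Randomized ETH says the same of bounded-error algorithms.

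**Theorem 2.3.** *Assume ETH in part 1 and randomized ETH in part 2. There is $c>0$ such that, for all sufficiently large $\sigma$, the following hold for instances on a line with $S=A$.*

1. *If $\psi$ is any profile of order $\sigma$, and $\Psi$ can be evaluated on requests of length $\ell$ in time $O(\ell^{c\sigma})$, then no algorithm solves the problem in time $O(L^{c\sigma})$.*
2. *If $\psi$ is given by (2.4) with the Euclidean profile $\psi_0$, then with probability one no oracle algorithm solves the problem in time $O(L^{c\sigma})$.*

Thus the exponent in Theorem 2.2 is optimal up to a constant factor. At the smooth end of the scale we obtain the following.

**Theorem 2.4.** *Let $\psi''$ be Hölder continuous on $\mathbb R$ and let $\Psi$ be evaluable in polynomial time, as for $l_q$ with rational $1<q<\infty$. Under ETH, the problem on a line cannot be solved in time $L^{o(\log L)}$. This holds for $S=A$ and also when facilities may be placed anywhere on the line. For the Euclidean norm and finite $S$ on a line, an exact optimum can be found in time $L^{O(\log L)}$.*

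The last assertion follows the method of [17] and is included to show tightness.

## 3 A solution procedure for perturbed norms

We first check that (2.4) is a profile. Call the inner sum in (2.4) *level $j$*. At any point, at most two of its terms are nonzero. On $\mathcal B$, its derivative of order $k\le3$ is $O(2^{(k-2)j}j^{-\sigma-1})$. Hence $\psi-\psi_0$ and its first two derivatives are $O(\varepsilon)$, and (A) holds for small $\varepsilon$. The comparison of the norms follows from (2.3). If $|s-s'|\le2^{-l}$, the second derivative of $\psi-\psi_0$ changes between $s$ and $s'$ by

$$O\Big(\sum_{j\le l}2^{j-l}j^{-\sigma-1}+\sum_{j>l}j^{-\sigma-1}\Big)=O(l^{-\sigma}).$$

So $\psi$ has order $\sigma$.

Until the last paragraph of this section, constants may depend on $\psi_0$, $\sigma$ and $\varepsilon$, but they are uniform on $\mathcal B$.

### 3.1 The search

All positive distances and all values $\|d(X)\|^\circ$ lie between $2^{-O(L)}$ and $2^{O(L)}$, and $\rho^*\le2^{O(L)}$. Suppose $X$ minimizes $F_r$ to within $\zeta$. If $\rho^*\ge r$, then (2.1) gives $\rho(X)\ge r-2^{O(L)}\zeta$. Evaluating $\rho(X)$ therefore either certifies $\rho^*<r$ or confirms a solution of robustness almost $r$. By bisection, it suffices to minimize $F_r$ to $O(L)$ binary places for $O(L)$ values of $r$, each with $O(L)$ bits.

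Fix $r$ and put

$$\Sigma_X(\tau)=\sum_a\Psi(d_a(X)e^{-\tau}),\qquad G_X(\tau)=TC(X)+re^\tau(1+\Sigma_X(\tau)),\qquad g(\tau)=\min_XG_X(\tau).$$

By (2.3), $F_r(X)=\min_\tau G_X(\tau)$. At the minimizing $\tau$, (2.2) shows that $\Sigma_X(\tau)$ lies between two positive constants, so $|\tau|=O(L)$. It thus suffices to minimize $g$ on $O(L)$ intervals $J=[m,m+1]$ with integers $|m|=O(L)$.

Fix such an interval, and let $g^*=g(\tau^*)$ be the minimum of $g$ on $J$. For $h=2^{-j}$ let $J_h=J\cap h\mathbb Z$.

**Lemma 3.1.** *There are a constant $c_1>0$ and a computable power of two $\Lambda=\Theta(re^m)$, independent of the $Z_{ji}$, with the following properties.*

1. *If $\tau\in J_h$ and $|\tau-\tau^*|\le h/2$, then $g(\tau)\le g^*+\Lambda h^2$.*
2. *If $h\le c_1$, $\tau\in J_h\setminus\{m\}$ and $G_X(\tau)\le g^*+6\Lambda h^2$, then $\Sigma_X(\tau)\ge c_1$.*

*Proof.* By (A), $\Sigma_X$ varies on $J$ by at most a constant factor, and

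$$G_X'(\tau)=re^\tau\Big(1-\sum_aQ(d_a(X)e^{-\tau})\Big),\qquad |G_X''(\tau)|=O\big(re^\tau(1+\Sigma_X(\tau))\big).$$

If $\tau^*$ is an endpoint of $J$, then $\tau=\tau^*$ in part 1. Otherwise take $X$ with $G_X(\tau^*)=g^*$. Then $G_X'(\tau^*)=0$, so $\Sigma_X=O(1)$ on $J$. Taylor's formula gives part 1.

If $\Sigma_X(\tau)<c_1$ and $c_1$ is small, then $G_X'\ge re^m/2$ on $J$. Hence $G_X(\tau)\ge G_X(\tau-h)+re^mh/2\ge g^*+re^mh/2$. For small $h$ this exceeds $g^*+6\Lambda h^2$, which proves part 2. □

The search is a grid refinement based on a bound for the second derivative, a standard device in global optimization; see [7].

**Algorithm 3.1.** *Minimizing $g$ on $J$*

**Input:** An instance, $r$, $m$ and a last round $j^*$.

1. Set $U_0=\{m,m+1\}$.
2. For $j=0,\dots,j^*$, with $h=2^{-j}$:
   - (a) For each $\tau\in U_j$, find a solution $X_\tau$ and a number $\tilde g(\tau)$ within $\Lambda h^2$ of both $g(\tau)$ and $G_{X_\tau}(\tau)$.
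   - (b) Delete every $\tau$ with $\tilde g(\tau)>\min_{U_j}\tilde g+3\Lambda h^2$.
   - (c) Let $U_{j+1}$ consist of those points $\tau$ and $\tau\pm h/2$, for surviving $\tau$, that lie in $J$.

**Output:** $X_\tau$ for a survivor $\tau$ of the last round.

Step (a) is one nominal problem, with $f_a(x)=\hat\omega_ax+re^\tau\Psi(xe^{-\tau})$ suitably rounded. Taking running maxima keeps the rounded tables nondecreasing without increasing the error.

Call $\tau\in J_h$ *nearly optimal* if $g(\tau)\le g^*+6\Lambda h^2$.

**Lemma 3.2.** *Every round has a survivor. Every survivor $\tau$ satisfies $F_r(X_\tau)\le G_{X_\tau}(\tau)\le g^*+6\Lambda h^2$, and so is nearly optimal.*

*Proof.* We show by induction that $U_j$ contains a point within $h/2$ of $\tau^*$. This is clear for $j=0$. By Lemma 3.1 such a point has $\tilde g\le g^*+2\Lambda h^2$, while all points have $\tilde g\ge g^*-\Lambda h^2$. So it survives, and step (c) preserves the claim. Every survivor then has $\tilde g\le g^*+5\Lambda h^2$. □

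Hence $j^*=O(L)$ rounds give the required accuracy. It remains to count the nearly optimal points.

### 3.2 Counting the survivors

We need an isolation statement in the spirit of [15] and [2], with a failure probability small enough for a union bound over all instances. The idea of shifting coordinates and then recovering the shift appears in Ta-Shma's proof of the isolation lemma [19].

**Lemma 3.3.** *Let $Z$ be a finite vector of independent exponential variables of mean one. Let $(g_\tau)$ be a finite family of continuous, nonincreasing functions of $Z$. Suppose each function depends on at most $D_1$ coordinates, and each coordinate enters at most $D_2$ functions. Fix $v\in\mathbb R$ and an integer $\ell\ge1$. Call a coordinate pivotal if increasing it by $1$ makes some $g_\tau$ smaller than $v$. Then the event*

$$E=\{\text{all }g_\tau(Z)\ge v,\text{ and at least }15D_1D_2\ell\text{ coordinates are pivotal}\}$$

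*has probability at most $2^{-\ell}$.*

*Proof.* Put $D=D_1D_2$. For a set $I$ of $\ell$ coordinates, let $E_I$ be the part of $E$ on which all members of $I$ are pivotal. Let $\mathbf 1_I$ be the indicator vector of $I$. Adding $\mathbf 1_I$ multiplies the density by $e^{-\ell}$, so

$$\binom{15D\ell}{\ell}\Pr(E)\le\sum_I\Pr(E_I)=e^\ell\sum_I\Pr(E_I+\mathbf 1_I).$$

Suppose $z\in E_I+\mathbf 1_I$. Every function with $g_\tau(z)<v$ depends on a coordinate in $I$, so there are at most $D_2\ell$ such functions. Together they depend on at most $D\ell$ coordinates, and this set of coordinates is determined by $z$. It contains $I$, by pivotality and monotonicity.

Thus $z$ lies in at most $\binom{D\ell}{\ell}\le(eD)^\ell$ of the sets $E_I+\mathbf 1_I$. Since $\binom{15D\ell}{\ell}\ge(15D)^\ell$, we get $\Pr(E)\le(e^2/15)^\ell\le2^{-\ell}$. □

**Lemma 3.4.** *With probability one, for all sufficiently large $L$, every instance of length $L$ and every $r,m,j$ in the above ranges give at most $1+480L^{\sigma+12}$ nearly optimal points.*

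*Proof.* Fix the instance, $r$, $m$ and $j$. Let $\nu$ be the least integer with $4^\nu\ge L^{\sigma+4}$. If $j\le\nu$, the whole grid is small enough. Otherwise put $j'=j-\nu$, and fix all coefficients outside level $j'$ at values allowed by $\mathcal B$.

For $\tau\in J_h$, the formula for $g(\tau)$ defines a nonincreasing function of the coefficients $Z_{j'i}\ge0$, also outside $\mathcal B$. It involves $\psi$ only at the points $\ln x-\tau$, where $x$ is one of at most $L^2$ positive distances between $A$ and $S$. Each bump of level $j'$ is positive on an open interval of length $2^{\nu+1}h$. So Lemma 3.3 applies with

$$D_1=2L^2,\qquad D_2=2^{\nu+1}L^2,\qquad \ell=L^2 .$$

Suppose that $\mathcal B$ holds. Let $v$ be the multiple of $\Lambda h^2$ with $v\le g^*<v+\Lambda h^2$. It ranges over a fixed set of $2^{O(L)}$ numbers.

Let $\tau\ne m$ be nearly optimal, and let $X$ attain $g(\tau)$. For large $L$ we have $h\le c_1$, so Lemma 3.1 gives an $a$ with

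$$\Psi(d_a(X)e^{-\tau})\ge c_1/L.$$

Put $s=\ln d_a(X)-\tau$, and let $i$ be an integer nearest to $2^{j'}s$. Then $\chi(2^{j'}s-i)\ge1/4$ and $w_{j'i}=O(L)$. Increasing $Z_{j'i}$ by $1$ lowers $\psi(s)$ by at most $1$ and by at least

$$\Omega(4^{-j'}L^{-\sigma-2})=\Omega(L^2h^2).$$

It therefore lowers $G_X(\tau)$ by $\Omega(re^mLh^2)$, which exceeds $7\Lambda h^2$ for large $L$. Since $G_X(\tau)<v+7\Lambda h^2$, this coefficient is pivotal.

One coefficient accounts in this way for at most $D_2$ points. Also $15D_1D_2^2\ell\le480L^{\sigma+12}$. So if the asserted bound fails, the event of Lemma 3.3 occurs for one of the possible values of $v$.

There are $2^{O(L)}$ choices of the instance, $r$, $m$, $j$ and $v$. The probability of a failure at length $L$, conditional on $\mathcal B$, is thus at most $2^{O(L)-L^2}/\Pr(\mathcal B)$. These bounds are summable, and the Borel–Cantelli lemma applies. □

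*Proof of Theorem 2.2.* We use $O(L)$ values of $r$, $O(L)$ intervals for each value, and $O(L)$ rounds for each interval. By Lemmas 3.2 and 3.4, a round solves $O(L^{\sigma+12})$ nominal problems, whose numbers have $O(L)$ bits. The algorithm is correct for every outcome in $\mathcal B$, so the finitely many exceptional lengths affect only the constant factor. On trees, apply [18]. □

## 4 Lower bounds on a line

We reduce from the problem of finding a clique of size $k\ge2$ in a graph with vertices $1,\dots,N$. Throughout this section,

$$P=2^k,\qquad R=4kN^3,\qquad \theta=\frac1{16PR^2},\qquad \gamma=\frac{\theta^{2k}}{2P}.$$

### 4.1 A chain problem

We first encode the clique in a chain of integer variables. The reflected recursion below is related to the constructions for parametric shortest paths in [9], [14] and [10]. Obtaining a product by adding and removing its factors recalls the register programs of [4].

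**Lemma 4.1.** *In time polynomial in $P$ and $N$ one can compute rational functions $f_t:\{0,\dots,R\}\to\mathbb Q$ of magnitude $O(k^2R^2)$, rationals $K_t\in[\gamma,1]$ and rationals $c_t$ with $\gamma\le|c_t|\le1/R$, such that the following holds. For $y=(y_0,\dots,y_{P-1})\in\{0,\dots,R\}^P$, put $y_{-1}=y_P=0$ and*

$$\beta(y)=\sum_{t=0}^{P-1}c_ty_t,\qquad \Phi(y)=\sum_{t=0}^{P-1}f_t(y_t)-\sum_{t=0}^{P}K_t(y_{t-1}+y_t)^2-\beta(y)^2. \tag{4.1}$$

*Then $\min\Phi=0$ if the graph has a $k$-clique, and $\min\Phi\ge\gamma$ otherwise.*

*Proof.* Write each $t\in\{1,\dots,P-1\}$ as $2^{i-1}(2m+1)$. Put $t$ into the class $T_i$, and set

$$s_t=(-1)^m,\qquad z_t=s_t(y_t-y_{t-1}).$$

Then $|T_i|=2^{k-i}$, and the signs alternate within each class. Let $\bar z_i$ and $V_i$ be the mean and variance of $z_t$ over $T_i$. Call class $i$ *uniform* if $V_i=0$. Define $\beta(y)=\sum_{i=1}^k\theta^i\bar z_i$.

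For $i<j$ and $t\in T_j$, put $s=s_{t+2^{i-1}}$ and

$$E_{ti}=s_t\,s\,\big(y_{t+2^i-1}^2-y_t^2-y_{t-2^i}^2+y_{t-1}^2\big).$$

The indices strictly between $t$ and $t+2^i$ consist of one member of $T_i$, of sign $s$, and an even number of consecutive members of each earlier class. The same holds between $t-2^i$ and $t$, with sign $-s$. So if classes $1,\dots,i$ are uniform, then

$$y_{t+2^i-1}=y_t+s\bar z_i,\qquad y_{t-2^i}=y_{t-1}+s\bar z_i,\qquad E_{ti}=2\bar z_iz_t. \tag{4.2}$$

Define

$$\Phi_0(y)=\sum_i\frac{\theta^{2i}}{|T_i|}\sum_{t\in T_i}z_t^2+\sum_{i<j}\frac{\theta^{i+j}}{|T_j|}\sum_{t\in T_j}E_{ti}-\beta(y)^2=\sum_i\theta^{2i}V_i+\sum_{i<j}\theta^{i+j}D_{ij},$$

where $D_{ij}=|T_j|^{-1}\sum_{t\in T_j}E_{ti}-2\bar z_i\bar z_j$. Always $|D_{ij}|\le4R^2$. By (4.2), $D_{ij}=0$ when classes $1,\dots,i$ are uniform. In particular $\Phi_0=0$ if all classes are uniform.

Otherwise let $h$ be the first class that is not uniform. The variance of $m\ge2$ integers that are not all equal is at least $(m-1)/m^2\ge1/(2m)$. Hence $V_h\ge1/P$, and

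$$\Phi_0\ge\frac{\theta^{2h}}P-4R^2\sum_{h\le i<j}\theta^{i+j}\ge\theta^{2h}\Big(\frac1P-8R^2\theta\Big)\ge\gamma .$$

If all classes are uniform, then $y_t=y_0+\sum_{i\in I(t)}\bar z_i$, where $I(t)$ is the set of $i$ for which $|T_i\cap[1,t]|$ is odd. The sets $I(0),\dots,I(P-1)$ form the reflected Gray code, so they run through all subsets of $\{1,\dots,k\}$.

Give vertex $u$ the code $u+(2N+1)u^2\le4N^3$. The sum of the codes of $u$ and $u'$ determines $u+u'$ and $u^2+u'^2$, and hence the unordered pair. Obtain $\Phi$ from $\Phi_0$ by adding $\gamma$ for each violation of the following conditions:

- $y_0=0$;
- $y_t$ is a code, whenever $|I(t)|=1$;
- $y_t$ is the sum of the codes of two adjacent vertices, whenever $|I(t)|=2$.

Then $\Phi\ge0$. If $\Phi(y)<\gamma$, all classes are uniform and $\bar z_1,\dots,\bar z_k$ are the codes of a clique. Conversely, the codes of a clique define a vector $y\in\{0,\dots,R\}^P$ with $\Phi(y)=0$.

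It remains to check the form (4.1). The $E_{ti}$ and the penalties are sums of functions of single variables, and

$$z_t^2=2y_t^2+2y_{t-1}^2-(y_{t-1}+y_t)^2.$$

Take $K_t=\theta^{2i}/|T_i|$ for $t\in T_i$. Take $K_0=K_P=1$, compensated in $f_0$ and $f_{P-1}$. Finally, $c_t=a_t-a_{t+1}$, where $a_t=s_t(2\theta)^i/P$ for $t\in T_i$ and $a_0=a_P=0$. Exactly one of $t,t+1$ lies in $T_1$, so $\theta/P\le|c_t|\le4\theta/P$. □

**Example 4.1.** For $k=2$, a vector with uniform classes is $(y_0,\ y_0+\bar z_1,\ y_0+\bar z_1+\bar z_2,\ y_0+\bar z_2)$. Identity (4.2) reads $y_0^2-y_1^2+y_2^2-y_3^2=2\bar z_1\bar z_2$. Thus terms in single variables cancel the mixed term of $\beta^2$.

### 4.2 Placing the chain on a line

The norm treats all demand points alike, so the coefficients $c_t$ must be produced by positions alone. Fix a profile $\psi$ and put

$$\alpha=\min\{1,\inf\psi'-1\},\qquad M=3PR,\qquad n=P(4R+1)+(P+1)(2R+1).$$

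Let $\delta$ be a power of two with

$$n^4\big(\mu(n\delta)+n\delta^\alpha\big)\le c_\psi\gamma, \tag{4.3}$$

where $c_\psi>0$ is a sufficiently small constant. Constants in this subsection depend only on the bounds in (A) and a bound on $|\psi(0)|$. Let $c_0$ be a constant with $\|d\|^\circ\le c_0\sum_a|d_a|$.

The first lemma shows that the norm supplies a negative square.

**Lemma 4.2.** *There are numbers $\lambda_0$ and $\kappa$ with $\Omega(1)\le\lambda_0\le O(n)$ and $\Omega(\delta^2/n^2)\le\kappa\le O(\delta^2)$, computable to any precision in oracle polynomial time, with the following property. If $M$ entries of $d\in\mathbb R^n_+$ have the form $1+\delta e_a$ with $|e_a|\le R$, and the others are at most $\delta$, then*

$$\Big|\ \|d\|^\circ-\lambda_0\Big(1+\sum_a\Psi(d_a/\lambda_0)\Big)+\kappa\Big(\sum e_a\Big)^2\ \Big|\le\frac{\kappa\gamma}8 .$$

The proof is in the Appendix.

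**Proposition 4.3.** *Given the graph, $k$ and $\delta$ satisfying (4.3), an oracle algorithm constructs a number $\zeta>0$ and an instance on a line with $n$ demand points and $p=2P+1$. All numbers have $O(\log(1/\delta))$ bits. Both for $S=A$ and for $S=\mathbb R$,*

$$\rho^*\ge1+\zeta\ \text{ if there is a $k$-clique},\qquad \rho^*\le1-\zeta\ \text{ otherwise.}$$

*The running time is polynomial in $n$ and $\log(1/\delta)$, with a degree independent of $\psi$.*

*Proof.* We build an instance with real data and round it at the end. Let $\eta$ be a sufficiently high constant power of $\delta$, and put $W_t=2\kappa K_t/\eta$. By (4.3), $n$ and $1/\gamma$ are at most $1/\delta$, so we can ensure

$$16R^2\eta\le\delta\gamma,\qquad W_t\ge8c_0n,\qquad 16c_0nR\eta\le\kappa\gamma . \tag{4.4}$$

One more requirement on $\eta$ appears in Step 3.

*Step 1: the demand points.* For $0\le t<P$ define $0=x_{t,0}<\dots<x_{t,R}\le1$ by

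$$x_{t,i}-x_{t,i-1}=\frac{c_t}{R+1-2i+R\operatorname{sgn}c_t}. \tag{4.5}$$

These increments lie in $[\gamma/(2R),1/R]$. Let $m_{t,i}=(x_{t,i-1}+x_{t,i})/2$ for $1\le i\le R$.

The *near points* form $p$ groups:

- for $0\le t<P$, the points $4t+\delta x_{t,i}$, $0\le i\le R$, which span *main window $t$*;
- for $0\le t\le P$, the points $4t-2+\eta i$, $0\le i\le2R$, which span *link window $t$*.

The windows have total length at most $1/4$. The weights of the near points are chosen in Step 3.

Main window $t$ also has $3R$ *far points*. A left far point with parameter $m$ lies at $4t-1+\delta m/2$, and a right one at $4t+1+\delta m/2$. For each $m=m_{t,i}$ we take a left point of weight $W_t$ and a right point of weight $W_{t+1}$. We add $R$ points of weight $1$. If $c_t>0$, these are left points with $m=2,\dots,R+1$. If $c_t<0$, they are right points with $m=-1,\dots,-R$.

Suppose each window holds one facility. Write the position in main window $t$ as $4t+\delta x$, and the positions in the link windows as $4t-2+\eta v_t$. The left and right far points of main window $t$ then have the distances

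$$1+\frac{\delta m}2+\min\{\delta(x-m),-\eta v_t\},\qquad 1-\frac{\delta m}2+\min\{\delta(m-x),\eta v_{t+1}\}. \tag{4.6}$$

By (4.4), a point with parameter $m_{t,i}$ changes its facility when $x$ is in the middle half of $[x_{t,i-1},x_{t,i}]$. The points of weight $1$ always use the main facility.

Call such a solution *regular* if each main facility has $x=x_{t,y_t}$ for some $y_t\in\{0,\dots,R\}$.

*Step 2: the norm of a regular solution.* Let $d^0(y)$ be the distance vector obtained by putting $\eta=0$ in (4.6) and giving the points of the link windows distance zero. It differs from $d(X)$ by at most $2R\eta$ in each entry. Each of its entries depends on at most one $y_t$.

The far entries of $d^0(y)$ are $1+\delta e_a$ with $|e_a|\le R$. Over the far points of main window $t$, the $e_a$ sum to

$$\text{const}-\sum_i|x-m_{t,i}|+R\,x\operatorname{sgn}c_t .$$

By (4.5), this increases by exactly $c_t$ when $x$ moves from $x_{t,i-1}$ to $x_{t,i}$. Thus $\sum e_a=\beta(y)+\text{const}$. Lemma 4.2 and (4.4) now give computable functions $\varphi_t$, of magnitude $n^{O(1)}$ and independent of $\eta$, such that every regular $X$ satisfies

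$$\Big|\ \|d(X)\|^\circ-\sum_t\varphi_t(y_t)+\kappa\beta(y)^2\ \Big|\le\frac{\kappa\gamma}4 . \tag{4.7}$$

*Step 3: the remaining weights.* Consider a piecewise linear function on a window, with knots at its near points and slopes $\pi_1<\dots<\pi_l$. Up to a constant, it is the cost of serving those points from a facility in the window, for suitable weights. Give the inner points the weights $(\pi_{i+1}-\pi_i)/2$, the left endpoint $H+\pi_1/2$, and the right endpoint $H-\pi_l/2$. Here $H$ is a large number common to all windows.

In link window $t\ge1$ we prescribe the values $\kappa K_t(v^2-2Rv)$ at the integers $v$. In link window $0$ we prescribe $\kappa K_0v^2$.

In main window $t$ we prescribe, at the point with index $y$, the value

$$\kappa f_t(y)-\varphi_t(y)-h_t(y),$$

where $h_t(y)$ is the cost of its far points under $d^0$. By (4.6), consecutive slopes of the interpolant of $-h_t$ increase by $W_t+W_{t+1}$. The slopes of the interpolant of $\kappa f_t-\varphi_t$ have magnitude $\delta^{-O(1)}$ and do not depend on $\eta$. So for small enough $\eta$ the prescribed slopes increase by at least $W_t$, as required.

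In a regular solution, the far points contribute the further terms $-W_t\eta v_ty_t$ and $W_{t+1}\eta v_{t+1}(R-y_t)$, for $0\le t<P$. Let $q(v)\ge v^2$ be the linear interpolant of $v^2$ at the integers. Adding all costs and using (4.7), we find a computable constant $C_0$ such that $F_1(X)$ is within $\kappa\gamma/4$ of

$$C_0+\kappa\Big(\sum_tf_t(y_t)+\sum_tK_t\big(q(v_t)-2v_t(y_{t-1}+y_t)\big)-\beta(y)^2\Big). \tag{4.8}$$

The minimum of (4.8) over the $v_t$ is $C_0+\kappa\Phi(y)$. It is attained at $v_t=y_{t-1}+y_t$, where all facilities lie in $A$.

*Step 4: some minimizer of $F_1$ is regular.* Projection onto the convex hull of $A$ increases no distance. We may therefore assume that all facilities lie in this hull, whose length is at most $5P$.

Write $F_1=H\cdot D+F'$, where $D$ is the sum of the distances of all window endpoints. Let $W$ be $c_0n$ plus the sum of the absolute values of the weights in $F'$. It does not depend on $H$. Then $|F'|\le5PW$, and $F'$ is $W$-Lipschitz in each facility. Take $H=40PW$, which makes all weights of the instance positive.

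If some window is at distance at least $1/2$ from $X$, then $D\ge1$. Regular solutions have $D\le1/4$, so such an $X$ is not optimal. Hence each window has exactly one facility at distance less than $1/2$, and that facility serves its endpoints. If it lies outside the window, moving it towards the window lowers $H\cdot D$ at rate $2H>W$. So a minimizer has one facility in each window.

Now let one main facility vary between two consecutive near points, and let $z$ be its distance to the closer one. On this interval $TC$ is concave, and its slope drops by at least $W_t$ at a point of the middle half. So $TC$ exceeds its chord by at least $W_tz/4$. The norm term is $c_0n$-Lipschitz, so it falls below its chord by at most $2c_0nz$. By (4.4), $F_1$ is nowhere below its chord. The facility can thus be moved to one of the two points without increasing $F_1$. Doing this for each main facility gives a regular minimizer.

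*Step 5: the budget.* Put $B=C_0+\kappa\gamma/2$. It is positive, because the far points alone cost at least $1$ in a regular solution, while $\kappa\Phi(0)=O(\delta^2)$. By Lemma 4.1, $\min F_1\le B-\kappa\gamma/4$ if there is a clique, and $\min F_1\ge B+\kappa\gamma/4$ otherwise.

All data have magnitude $\delta^{-O(1)}$. All weights and all gaps between demand points are at least $\delta^{O(1)}$. Rounding to $O(\log(1/\delta))$ bits therefore keeps the instance valid and leaves margins $\kappa\gamma/8$. Within the hull, $\|d(X)\|^\circ\le5c_0nP$. Proposition 2.1 gives the claim for any positive $\zeta\le\kappa\gamma/(40c_0nP)$. □

### 4.3 Proofs of the lower bounds

We use the standard reduction from colouring to cliques. Split the $m$ vertices of a graph into $k$ groups of nearly equal size. Form a new graph whose vertices are the proper 3-colourings of single groups, and join compatible colourings of different groups. It has a $k$-clique if and only if the original graph is 3-colourable. After padding with isolated vertices it has $N=k3^{\lceil m/k\rceil}$ vertices.

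*Proof of Theorem 2.3.* Let $\sigma\ge72$ and $k=\lfloor\sigma/12\rfloor-2$, so that $k\ge\sigma/24$. For fixed $\sigma$ we have $n=O(N^3)$ and $1/\gamma=O(N^{12k})$. Take $\delta=2^{-N}$. Then $\mu(n\delta)=O(N^{-\sigma})$. Since $\sigma>12k+12$, condition (4.3) holds for large $N$.

Proposition 4.3 gives an instance of length $O(N^4)$, including a precision with $2^{-b}\le\zeta/2$. Solving it and evaluating the robustness of the output decides whether there is a clique.

Suppose that both the problem and the evaluation of $\Psi$ have algorithms with exponent $c\sigma\ge1$. Then 3-colourability is decided in time

$$O(N^{C'c\sigma})=O(3^{24C'cm}),$$

where $C'$ is an absolute constant. For small $c$ this contradicts ETH, which proves part 1.

For part 2 we replace the oracle by coin tosses, as is usual for random oracles; see [3]. Conditional on $\mathcal B$, the $Z_{ji}$ are independent truncated exponential variables. Generate them from fair bits by their inverse distribution functions. A request of length $\ell$ needs $O(\ell)$ levels of (2.4), a bounded number of coefficients per level, and $O(\ell)$ bits for each coefficient. It can be answered in polynomial time, with a degree independent of $\sigma$.

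Suppose that with positive probability some oracle algorithm solves the problem in time $O(L^{c\sigma})$. There are countably many algorithms and integer constant factors, so one such pair works on an event of positive probability. By Lévy's zero-one law, fixing finitely many bits raises the conditional probability of this event above $2/3$.

Fix those bits, draw the others when first needed, and run the reduction above with a clock. The constants of the reduction are uniform on $\mathcal B$. This decides 3-colourability with bounded error in time $O(3^{24C''cm})$, with $C''$ absolute. For small $c$ this contradicts randomized ETH. □

*Proof of Theorem 2.4.* Take $k=\lceil\sqrt m\,\rceil$. Then $N$ and $n$ are $2^{O(\sqrt m)}$, and $1/\gamma=2^{O(m)}$. Since $\psi''$ is Hölder continuous, (4.3) holds for some $\delta=2^{-O(m)}$. Hence $L=2^{O(\sqrt m)}$. An algorithm with running time $L^{o(\log L)}$ would decide 3-colourability in time $2^{o(m)}$.

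For the upper bound, let $V(X)=\sum_ad_a(X)^2$. We may assume $\rho^*>0$. By (2.1) and (2.3), there is $\vartheta>0$ such that every minimizer of $TC+\vartheta V$ is most robust. On a line, both $TC$ and $V$ are sums over the gaps between consecutive facilities and the two outer rays. So this is a parametric shortest path problem with at most $p+1$ arcs per path, in an acyclic graph of polynomial size.

Now use Gusfield's doubling argument [11]. The optimal value over paths of at most $2j$ arcs between two nodes is a minimum, over the middle node, of sums of two such values for $j$ arcs. All these functions of $\vartheta$ are concave and piecewise linear. Each doubling thus multiplies the number of pieces by at most twice the number of nodes. After $O(\log p)$ doublings we have a list of $L^{O(\log p)}$ solutions containing an optimum. The squares of their robustness values are rational and can be compared exactly. □

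## 5 Conclusions and extensions

For Orlicz norms satisfying (A), we have related the complexity of robust location to the smoothness of the norm. Under randomized ETH, the random perturbations of the Euclidean norm of large order $\sigma$ have optimal exponent $\Theta(\sigma)$ on lines and trees, almost surely. The Euclidean norm itself needs quasi-polynomial time. Since all these norms can be arbitrarily close to each other, the distinction concerns high-precision optimization. It gives no lower bound for approximation to a fixed relative error.

The search of Section 3 uses the metric only through the nominal solver and the bound on the number of distances. Theorem 2.2 therefore yields a polynomial oracle algorithm on every class of networks whose nominal problems are polynomially solvable.

Three questions remain open:

- The tractable norms are given by an oracle. We do not know whether a profile that can be evaluated in deterministic polynomial time can have the same property.
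- Theorem 2.2 requires finitely many sites, and its counting argument does not cover placement anywhere on the edges.
- The exponent is determined only up to a constant factor.

## 6 Appendix

*Proof of Lemma 4.2.* Let $u_0$ solve $MQ(u_0)=1$, and put

$$\lambda_0=\frac1{u_0},\qquad \Delta=\frac{Q(u_0(1+\delta))-Q(u_0)}\delta,\qquad \kappa=\frac{\lambda_0\Delta\delta^2}{2M}.$$

By (2.2), $\Psi(u_0)$ and $\Delta$ are $\Theta(1/M)$. Since $\Psi(u)/u$ is increasing, $\Omega(1/M)\le u_0\le O(1)$. This gives the stated bounds on $\lambda_0$ and $\kappa$.

As $\psi''$ is bounded, difference quotients compute $\psi'$, and hence $Q$, to any precision in oracle polynomial time. The derivative of $\ln Q(e^s)$ lies between two positive constants. So bisection computes $u_0$, and then $\lambda_0$ and $\kappa$.

Let $\xi=\mu(n\delta)+n\delta^\alpha$ and $E=\sum e_a$. Let $\Gamma(\lambda)$ be the convex function minimized in (2.3). Then

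$$\Gamma'(\lambda)=1-\sum_aQ(d_a/\lambda).$$

Consider $\lambda=\lambda_0(1+\delta v)$ with $|v|\le2R$. For an entry $d_a=1+\delta e_a$,

$$\frac{d_a}\lambda=u_0\Big(1+\frac{\delta(e_a-v)}{1+\delta v}\Big).$$

By (2.2),

$$\ln Q'(e^s)=\psi(s)-s+\ln\big(\psi''(s)+\psi'(s)^2-\psi'(s)\big).$$

This function changes by $O(\xi)$ over an interval of length $n\delta$, and $n\ge6R$. Applying the mean value theorem to $Q(d_a/\lambda)-Q(u_0)$ and to $\Delta$ gives

$$Q(d_a/\lambda)=\frac1M+\Delta\delta\big(e_a-v+O(R\xi)\big).$$

For an entry $d_a\le\delta$, the bound $\psi'\ge1+\alpha$ gives $Q(d_a/\lambda)=O(\delta^{1+\alpha}/M)=O(\Delta\delta\xi)$. Summing over all entries,

$$\Gamma'(\lambda)=\Delta\delta\big(Mv-E+O(n^2\xi)\big).$$

Since $|E|\le MR$ and $n^2\xi$ is small by (4.3), this derivative is negative at $v=-2R$ and positive at $v=2R$. So the minimum of $\Gamma$ is attained in this range. Integration gives, uniformly for $|v|\le2R$,

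$$\Gamma(\lambda)-\Gamma(\lambda_0)=\lambda_0\Delta\delta^2\Big(\frac{Mv^2}2-Ev+O(n^3\xi)\Big).$$

The quadratic has its minimum $-E^2/(2M)$ at $v=E/M$. Therefore

$$\|d\|^\circ=\Gamma(\lambda_0)-\kappa E^2+O(\kappa n^4\xi).$$

By (4.3), the error is at most $\kappa\gamma/8$ when $c_\psi$ is small enough. □

## References

[1] Abbasi F, Banerjee S, Byrka J, Chalermsook P, Gadekar A, Khodamoradi K, Marx D, Sharma R, Spoerhase J (2023) Parameterized approximation schemes for clustering with general norm objectives. Proceedings of FOCS 2023, pp. 1377–1399

[2] Beier R, Vöcking B (2006) Typical properties of winners and losers in discrete optimization. SIAM Journal on Computing 35:855–881

[3] Bennett CH, Gill J (1981) Relative to a random oracle $A$, $P^A\ne NP^A\ne\text{co-}NP^A$ with probability 1. SIAM Journal on Computing 10:96–113

[4] Ben-Or M, Cleve R (1992) Computing algebraic formulas using a constant number of registers. SIAM Journal on Computing 21:54–58

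[5] Bertsimas D, Sim M (2003) Robust discrete optimization and network flows. Mathematical Programming 98:49–71

[6] Bhattacharya S, Chalermsook P, Mehlhorn K, Neumann A (2014) New approximability results for the robust $k$-median problem. Proceedings of SWAT 2014; arXiv:1309.4602

[7] Breiman L, Cutler A (1993) A deterministic algorithm for global optimization. Mathematical Programming 58:179–199

[8] Carrizosa E, Nickel S (2003) Robust facility location. Mathematical Methods of Operations Research 58:331–349

[9] Carstensen PJ (1983) The complexity of some problems in parametric linear and combinatorial programming. PhD thesis, University of Michigan

[10] Gajjar K, Radhakrishnan J (2019) Parametric shortest paths in planar graphs. Proceedings of FOCS 2019; arXiv:1811.05115

[11] Gusfield D (1980) Sensitivity analysis for combinatorial optimization. PhD thesis, University of California, Berkeley

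[12] Ilyina A (2017) Combinatorial optimization under ellipsoidal uncertainty. Dissertation, Technische Universität Dortmund

[13] Impagliazzo R, Paturi R, Zane F (2001) Which problems have strongly exponential complexity? Journal of Computer and System Sciences 63:512–530

[14] Mulmuley K, Shah P (2001) A lower bound for the shortest path problem. Journal of Computer and System Sciences 63:253–267

[15] Mulmuley K, Vazirani UV, Vazirani VV (1987) Matching is as easy as matrix inversion. Combinatorica 7:105–113

[16] Nikolova E (2010) Approximation algorithms for reliable stochastic combinatorial optimization. Proceedings of APPROX 2010

[17] Nikolova E, Kelner JA, Brand M, Mitzenmacher M (2006) Stochastic shortest paths via quasi-convex maximization. Proceedings of ESA 2006

[18] Tamir A (1996) An $O(pn^2)$ algorithm for the $p$-median and related problems on tree graphs. Operations Research Letters 19:59–64

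[19] Ta-Shma N (2015) A simple proof of the isolation lemma. Electronic Colloquium on Computational Complexity, TR15-080
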